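\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\operatorname{ball}}
\newcommand{\dist}{\operatorname{dist}}

\title{Hitting Set without Coordinates:\\
A Subexponential Algorithm for Induced-Minor-Free Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hitting set instances often stem from a geometry that the solver never sees.
We show that planar geometry can be exploited nonetheless. Consider a
hypergraph whose incidence graph has $N$ nodes and is promised to exclude a
fixed induced minor. We find a minimum-weight hitting set among those of size
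at most $k$ in time $N^{O(\sqrt{k}\log^5 k)}$, deterministically and from the
set system alone. This covers hitting and covering problems for disks,
pseudo-disks, non-piercing regions, and balls of arbitrary radii in minor-free
graphs. For disks, the exponent is within a polylogarithmic factor of the one
that Marx and Pilipczuk achieve with coordinates.
\end{abstract}

\section{Introduction}

Hitting set is NP-hard, and yet instances from applications are often solved
quickly. Weihe~\cite{Weihe} observed this for rail networks. Bl\"asius,
Friedrich, Stangl, and Weyand~\cite{BFSW} confirmed it for several other
domains with a branch-and-bound solver. They close by asking why such instances
are easier than random ones, and whether their structure can be turned into
faster algorithms. Experiments point to locality~\cite{BFFS,BFSW}: instances
generated from a geometry become harder the less they respect it. The solver,
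however, only receives a list of sets.

If the geometry is given, much is known. Marx and Pilipczuk~\cite{MP} cover
points with $k$ out of a given set of disks in time $N^{O(\sqrt k)}$, and do
the same for balls in planar graphs. They guess a short curve that separates
the Voronoi diagram of the solution, which requires the drawing. Recovering a
drawing is no way out. It is NP-hard already for unit disk graphs~\cite{BK},
and the coordinates may need exponentially many bits~\cite{MM}.

Less is known if the geometry is hidden. Local search yields an approximation
scheme~\cite{MR}. Exact algorithms exist for vertex cover on hyperbolic random
graphs~\cite{BFFK}, and for dominating set on minor-free graphs~\cite{DFHT} and
on intersection graphs of similarly sized fat objects~\cite{dB}. They decompose
the instance independently of the solution. The incidence graph of points and
arbitrary disks, in contrast, can be dense, and the separator of Marx and
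Pilipczuk depends on the solution. We are not aware of any earlier
$N^{o(k)}$-time algorithm for disks without coordinates. For non-piercing
regions, or for balls of unbounded radii in minor-free graphs, we know of none
even if the representation is given.

In this paper, we give one algorithm for all these cases. It relies on a
property of the incidence graph that we call $(c,p)$-locality
(Section~\ref{sec:local}). For $p=0$, this means excluding a fixed induced
minor. For $p>0$, it is an induced analogue of polynomial expansion.

\begin{theorem}\label{thm:main}
Fix $c\ge1$ and $p\ge0$, and let $\alpha=1-\frac{1}{2p+2}$. Given a
$(c,p)$-local hypergraph with $N$ vertices and edges in total, non-negative
vertex weights, and an integer $k\ge2$, one can deterministically find a
minimum-weight hitting set among those of size at most $k$, or report that
there is none, in time
\[ N^{O(k^{\alpha}\log^5k)}. \]
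In particular, the time is $N^{O(\sqrt k\log^5k)}$ if the incidence graph
excludes a fixed induced minor.
\end{theorem}

Locality is a promise and is not tested. On other inputs, any set the algorithm
returns is still a hitting set, but the optimum may be missed. The square root
is hard to improve, since planar vertex cover is a special case. By
Lichtenstein's reduction~\cite{Li}, an exponent $O(k^{1/2-\varepsilon})$ would
solve 3-SAT with $m$ clauses in time $2^{O(m^{1-2\varepsilon}\log m)}$.

The algorithm only picks vertices, discards vertices, and splits the instance
into components. Its building blocks are described in
Section~\ref{sec:blocks} and assembled in Section~\ref{sec:algo}. The main work
is in Section~\ref{sec:analysis}, where we show that one of its branches halves
the solution.

The proof builds on several known ideas. Obtaining induced minors from random
paths is due to Korhonen and Lokshtanov~\cite{KL}, following
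Matou\v{s}ek~\cite{Mat} and Lee~\cite{Lee}. Their separators grow with the
square root of the number of incidences, whereas we need a bound in terms of
$k$. We use the random partition of Calinescu, Karloff, and Rabani~\cite{CKR},
and cover its boundary fractionally in the spirit of Korchemna et
al.~\cite{KLSSX}. Lemma~\ref{lem:closure} uses sampling as in Clarkson and
Shor~\cite{CS} and resembles the closure lemma for sparse graphs~\cite{Dr}. The
new ingredients are a rule that discards a vertex for \emph{not} being
dominated, and a metric tailored to this rule, which we obtain from Brouwer's
fixed point theorem.

\section{Basic Building Blocks}\label{sec:blocks}

We fix notation, define locality, prove two sampling lemmas, and state the
discard rules.

\subsection{Problem Definition.}

A \emph{hypergraph} $\F$ is a finite family of subsets, called \emph{edges}, of
a finite vertex set $V$. Edges may be repeated. We write $\F(v)$ for the edges
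containing $v$, and $\F(R)=\bigcup_{v\in R}\F(v)$. A vertex set \emph{hits} a
family of edges if it intersects each of them. A \emph{hitting set} is a vertex
set that hits $\F$.

The \emph{incidence graph} $G$ has node set $V\cup\F$, and $v$ is adjacent to
$F$ if $v\in F$. To avoid confusion, graphs have \emph{nodes} and \emph{links}.
Let $N=|V|+|\F|$. Two node sets \emph{touch} if they intersect or are joined by
a link.

\emph{Picking} a vertex adds it to the solution and deletes it together with
its edges. \emph{Discarding} it deletes only the vertex. Both operations leave
an induced subgraph of $G$. Arithmetic on weights has unit cost, and
$O$-notation hides constants that depend only on $c$ and $p$.

\subsection{Local Hypergraphs.}\label{sec:local}

A \emph{model} of a simple graph $\Gamma$ consists of a node set $B_i$ of $G$
for each node $i$ of $\Gamma$ and a node set $B_{ij}$ for each link $ij$. The
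sets are non-empty, connected, and pairwise disjoint. Each $B_{ij}$ touches
$B_i$ and $B_j$, and no other two sets touch. Thus, a model exhibits the
$1$-subdivision of $\Gamma$ as an induced minor of $G$. It has \emph{depth}
$\ell$ if each set induces a graph of radius at most $\ell$.

The \emph{density} of a graph is its number of links divided by its number of
nodes. We call $\F$ \emph{$(c,p)$-local} if, for all real $\ell\ge1$, every
graph with a model of depth $\ell$ has density at most $c\ell^p$. This property
is inherited by induced subgraphs of $G$, and it is symmetric in vertices and
edges.

A \emph{support} for $X\subseteq V$ is a graph on $X$ in which every non-empty
set $F\cap X$ with $F\in\F$ is connected. A family of connected plane regions,
bounded by Jordan curves in general position, is \emph{non-piercing} if
$A\setminus B$ is connected for any two members. Pseudo-disks are an example,
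and points can be treated as tiny disks.

\begin{lemma}\label{lem:examples}
Let $g\ge3$. In each of the following cases, $\F$ is $(c,0)$-local for some $c$
that depends only on $g$.
\begin{enumerate}
\item $G$ excludes some graph with $g$ nodes as an induced minor.
\item Every $X\subseteq V$ has a $K_g$-minor-free support.
\item The vertices form one non-piercing family, the edges form another, and
$v\in F$ if and only if the two regions intersect.
\item Every node $u$ of $G$ has a radius $\rho_u\ge0$ and a center $o_u$ in a
$K_g$-minor-free graph with positive link lengths, and $v\in F$ if and only if
$\dist(o_v,o_F)\le\rho_v+\rho_F$.
\item As in case 4, but the centers lie in the plane or on a flat
two-dimensional torus, with distances given by a norm.
\end{enumerate}
Conversely, the incidence graph of a $(c,0)$-local hypergraph excludes the
$1$-subdivision of $K_{\lfloor2c\rfloor+2}$ as an induced minor.
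\end{lemma}

\begin{proof}
The converse is immediate. For cases 1 and 2, Mader's theorem~\cite{Mader}
provides a $c$ such that every graph of density above $c$ contains a
subdivision of $K_{g^2}$. It then contains a subdivision of $K_g$ in which
every link is subdivided. Suppose such a graph has a model. Restrict the model
to this subdivision and merge the sets along each subdivided link. We get a
model of $K_g$ in which no node is adjacent to two different sets $B_i$.

In case 1, deleting each $B_{ij}$ or merging it into $B_i$ produces any graph
with $g$ nodes as an induced minor, a contradiction.

In case 2, let $X$ be the set of vertices in the model and let $\Sigma$ be a
$K_g$-minor-free support for $X$. For a set $B$ of the model, let $Y(B)$
consist of the vertices of $X$ that lie in $B$ or in an edge belonging to $B$.
As $B$ is connected in $G$, the set $Y(B)$ is connected in $\Sigma$. The sets
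$Y(B_i)$ are pairwise disjoint. The set $Y(B_{ij})$ meets $Y(B_i)$ and $Y(B_j)$
and lies in $B_i\cup B_{ij}\cup B_j$. So a shortest path from $Y(B_i)$ to
$Y(B_j)$ within $Y(B_{ij})$ has its inner vertices in $B_{ij}$ and outside all
sets $Y(B_l)$. These paths yield a $K_g$ minor in $\Sigma$, a contradiction.

In case 3, planar supports exist by the theorem of Raman and Ray~\cite{RR} on
intersection hypergraphs of two non-piercing families. Subfamilies remain
non-piercing, so case 2 applies.

In case 4, let $\rho$ exceed all radii. For each $v\in X$, attach a new leaf
$s_v$ to $o_v$ by a link of length $\rho-\rho_v$. Then $v\in F$ if and only if
$\dist(s_v,o_F)\le\rho+\rho_F$. Form the Voronoi cells of these leaves,
breaking ties by a fixed order. Contracting the cells gives a $K_g$-minor-free
graph on $X$. Let $v\in F\cap X$. If a shortest path from $s_v$ to $o_F$ visits
the cell of $u$, then $\dist(s_u,o_F)\le\dist(s_v,o_F)$, and so $u\in F$. All
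these paths end in the same cell. Hence the graph is a support.

In case 5, draw a shortest segment between any two centers and turn crossings
into nodes. The resulting graph is planar or toroidal, hence $K_8$-minor-free,
and it preserves the distances between centers. Case 4 applies.
\end{proof}

Case 5 includes dominating set on disk graphs. It also includes the
two-dimensional instances of temperature $0$ generated in~\cite{BFSW}, provided
that the generator gives equal weights to all edges or to all vertices.

\subsection{Nets and Closures.}

From now on, $\F$ is $(c,p)$-local. For $X\subseteq V$, call a two-element set
an \emph{$X$-pair} if it equals $F\cap X$ for some edge $F$. The graph of all
$X$-pairs has a model consisting of single nodes. Therefore
\begin{equation}\label{eq:pairs}
\text{there are at most $c|X|$ many $X$-pairs.}
\end{equation}
In particular, the VC-dimension of $\F$ is at most $2c+1$. By symmetry, the
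same holds for the dual system $\{\F(v):v\in V\}$.

\begin{lemma}\label{lem:net}
Consider a finite set system of VC-dimension at most $2c+1$ whose elements have
costs $\gamma_u\ge1$. Let $y_u\ge0$ be values that sum to at least $1$ on every
set, and let $Y=\sum_u\gamma_uy_u$. Then the system has a hitting set of cost
$O(Y\log(2+Y))$ that only uses elements with $y_u>0$.
\end{lemma}

\begin{proof}
We may assume that there is a set, so that $W=\sum_uy_u$ lies in $[1,Y]$. Every
set has probability at least $1/W$ under the distribution $y/W$. By the
$\varepsilon$-net theorem~\cite{HW}, $O(W\log(2+W))$ independent samples hit
all sets with probability at least $3/4$. Each sample has expected cost $Y/W$.
Markov's inequality completes the proof.
\end{proof}

Let $r=\lceil8c(1+\ln k)\rceil$. We say that $S$ \emph{dominates $v$ on $R$} if
the family $\F(v)\cap\F(R)$ is hit by at most $r$ vertices of $S$. Weihe's
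vertex domination asks for one other vertex that hits all of $\F(v)$. Our
notion allows $r$ vertices and only looks at the edges hit by $R$. Note that
$S$ dominates its own members.

\begin{lemma}\label{lem:closure}
Let $R\subseteq H\subseteq V$ with $|H|\le k$. There is a set $S$ with
$R\subseteq S\subseteq H$ and $|S|\le(2+\log_2k)|R|$ that dominates every
vertex of $H$ on $R$.
\end{lemma}

\begin{proof}
Let $n=|R|$. The case $n=0$ is trivial. We claim that every
$B\subseteq H\setminus R$ with $|B|>n$ has a subset $X$ of size $n$ such that
$R\cup X$ dominates at least half of $B$ on $R$. The lemma follows. Start with
$S=R$ and repeatedly apply the claim to the undominated vertices of $H$, adding
$X$ to $S$. After at most $\log_2k$ rounds, at most $n$ undominated vertices
remain, and we add them as well.

To prove the claim, draw distinct vertices $a,a_1,\dots,a_n$ from $B$ uniformly
at random and let $X=\{a_1,\dots,a_n\}$. Let $b_1,\dots,b_n$ be a random order
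of $R$. For each edge in $\F(a)\cap\F(R)$, select its first vertex in the
sequence $a_1,\dots,a_n,b_1,\dots,b_n$.

If $a_i$ is selected, then $\{a,a_i\}$ is an $\{a,a_1,\dots,a_i\}$-pair. Given
the latter set, $\{a,a_i\}$ is uniform among its two-element subsets. By
\eqref{eq:pairs}, $a_i$ is selected with probability at most
$c(i+1)/\binom{i+1}{2}=2c/i$.

If $b_i$ is selected, then $\{a,b_i\}$ is an
$(X\cup\{a,b_1,\dots,b_i\})$-pair. Given the sets $X\cup\{a\}$ and
$\{b_1,\dots,b_i\}$, there are $(n+1)i$ equally likely choices for $(a,b_i)$.
So $b_i$ is selected with probability at most $c(n+1+i)/((n+1)i)\le2c/i$.

The expected number of selected vertices is thus at most $4c(1+\ln k)\le r/2$.
Hence $R\cup X$ dominates $a$ on $R$ with probability at least $1/2$. For some
$X$, it therefore dominates half of $B\setminus X$, and it always dominates
$X$.
\end{proof}

\subsection{Discard Rules.}

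A \emph{branch} is a triple $(R,S,Q)$ with $R\subseteq S\subseteq V$ and
$Q\subseteq\F$. Its \emph{size} is $|S|+|Q|$. Its \emph{residual instance} is
obtained by picking $S$ and applying the following rules to all vertices
$v\notin S$. Both conditions refer to the instance before picking.

\begin{description}
\item[Closed Edge Rule.] If $v$ lies in an edge of $Q$, then discard $v$.
\item[Undominated Vertex Rule.] If $S$ does not dominate $v$ on $R$, then
discard $v$.
\end{description}

Neither rule is safe by itself. Their purpose is to discard many vertices at
the price of a short guess. The first guesses that $S$ contains all solution
vertices in the edges of $Q$. The second guesses that $S$ contains the set from
Lemma~\ref{lem:closure}.

\section{The Branching Algorithm}\label{sec:algo}

The algorithm rests on the following separator theorem, which we prove in
Section~\ref{sec:analysis}.

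\begin{theorem}\label{thm:sep}
There is a constant $C=C(c,p)$ such that the following holds. Let $H$ be a
hitting set of a $(c,p)$-local hypergraph, where $|H|\le k$ and $k\ge24$. Then
there is a branch $(R,S,Q)$ of size at most $s(k)=Ck^\alpha\log^5k$ such that
$S\subseteq H$, no vertex of $H$ is discarded, and every component of the
residual instance contains at most $k/2$ vertices of $H$.
\end{theorem}

Algorithm~\ref{alg} tries all branches of this size. It returns a table that
stores, for each $j\le k$, the lightest hitting set of size at most $j$ that it
has found.

\begin{algorithm}[ht]
\DontPrintSemicolon
\lIf{$k<24$}{fill the table by brute force and \KwRet it}
\ForEach{branch $(R,S,Q)$ of size at most $s(k)$ with $|S|\le k$}{
  compute the residual instance\;
  solve each component recursively with parameter $\lfloor k/2\rfloor$\;
  \For{$j=|S|,\dots,k$}{
    find the lightest choice of one table entry per component with total size
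    at most $j-|S|$\;
    if it exists, add $S$ and update entry $j$\;
  }
}
\KwRet the table\;
\caption{Branch and Split.}\label{alg}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every table entry is a hitting set, because each edge is hit by $S$ or belongs
to a component. (An edge that has lost all its vertices is a component with an
empty table.) Let $H$ be a lightest hitting set of size at most $j$, and
consider its branch from Theorem~\ref{thm:sep}. Each component is
$(c,p)$-local and is hit by its at most $\lfloor k/2\rfloor$ vertices of $H$.
By induction, its table has an entry that is neither larger nor heavier than
this part of $H$. So entry $j$ ends up no heavier than $H$.

There are $N^{O(s(k))}$ branches. For each, the rules are checked in time
$N^{O(r)}$, there are at most $N$ recursive calls, and the tables are combined
by a knapsack-type dynamic program. As $r=O(\log k)$ and $\alpha\ge1/2$, the
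total exponent is $O(s(k)+s(k/2)+\cdots)=O(s(k))$.
\end{proof}

Trying $k=2,4,8,\dots$ finds a minimum-cardinality hitting set without knowing
its size. Setting $k=|V|$ solves the weighted problem without a size bound,
which for $p=0$ takes time $2^{O(\sqrt{|V|}\log^6N)}$.

\section{Existence of a Good Branch}\label{sec:analysis}

In this section we prove Theorem~\ref{thm:sep}. We assign lengths to the nodes
of $G$, show that they spread out $H$, and cut $G$ at random. None of this is
executed by the algorithm, so everything may depend on $H$. If $|H|\le k/2$,
the empty branch works. Thus assume $|H|>k/2$, and set
\[
\ell=k^{1/(2p+2)},\qquad t=\lceil4c\ell^p\rceil+2,\qquad\Lambda=576t^2 .
\]
Then $k/\ell=k^\alpha$ and $\Lambda\ell=O(\ell^{2p+1})=O(k^\alpha)$.

\subsection{Lengths from a Fixed Point.}

We want a node to be long if many short paths pass next to it. But long nodes
are likely to be cut, so they must be cheap to remove. We therefore let a node
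lengthen only those neighbors that are not much shorter than itself. Such
neighbors are close together, relative to their lengths, and can be removed
together. This makes the definition of the lengths circular, which we resolve
with a fixed point.

Let $\theta(q)=\min\{1,\max\{0,2q-1\}\}$. This function is continuous, vanishes
for $q\le1/2$, and equals $1$ for $q\ge1$. Suppose that every node $u$ has a
length $x_u>0$. For a simple path $P$, let $x(P)=\sum_{u\in P}x_u$ and
$w(P)=1-\theta(x(P))$.

For distinct $a,b\in H$, let $W_{ab}$ be the sum of $w(P)$ over all simple
$a$--$b$ paths. The \emph{random $a$--$b$ path} equals each such path $P$ with
probability $w(P)/\max\{1,W_{ab}\}$ and is empty otherwise. It is never empty
if some $a$--$b$ path has $x(P)\le1/2$. For $a=b$, we define it to be empty.
The \emph{random path} is the random $a$--$b$ path for independent uniform
$a,b\in H$. Let $f(u)$ be the probability that it contains the node $u$. Paths
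with $x(P)\ge1$ are never chosen, so
\begin{equation}\label{eq:length}
\sum_uf(u)\,x_u\le1 .
\end{equation}
For a vertex $v$, let
\[
\psi_v=\min_{T\subseteq H,\ |T|\le r}\ \max\{x_F:F\in\F(v),\ F\cap T=\emptyset\},
\]
where $\max\emptyset=0$. Both $f$ and $\psi$ are continuous functions of $x$.

\begin{lemma}\label{lem:fix}
There are lengths $x_u\ge1/\ell$ such that, for all edges $F$ and vertices $v$,
\begin{align}
x_F&=\frac{|F\cap H|}{\ell}+\Lambda\sum_{v\in F}f(v)\,\theta(x_F/x_v),
\label{eq:edge}\\
x_v&=\frac1\ell+\Lambda\sum_{F\in\F(v)}f(F)\,\theta(x_v/x_F)+2\psi_v .
\label{eq:vertex}
\end{align}
\end{lemma}

\begin{proof}
Let $M=k+\Lambda N$. We have $0\le f\le1$, and $|F\cap H|\ge1$ because $H$ is a
hitting set. So the right-hand sides map the box
$[1/\ell,M]^{\F}\times[1/\ell,3M]^V$ continuously into itself. Brouwer's
theorem gives a fixed point.
\end{proof}

Fix these lengths. For each vertex $v$, let $T_v$ attain the minimum in
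$\psi_v$. For $a\in H$, define
\[ z_a=\frac1\ell+\Lambda\sum_{v:\,a\in T_v}f(v). \]

\begin{lemma}\label{lem:budget}
Every edge satisfies $x_F\le\sum_{a\in F\cap H}z_a$. Moreover,
\[
\sum_Ff(F)\,|F\cap H|\le\ell,\qquad
\sum_{a\in H}x_a=O(k^\alpha),\qquad
\sum_{a\in H}z_a=O(k^\alpha\log k).
\]
\end{lemma}

\begin{proof}
If $v$ contributes to \eqref{eq:edge}, then $x_F>x_v/2>\psi_v$. So $T_v$
intersects $F$, and $f(v)$ is counted in $z_a$ for some $a\in F\cap H$. This
proves the first claim.

By \eqref{eq:length}, \eqref{eq:edge}, and \eqref{eq:vertex}, we have
$\sum_Ff(F)|F\cap H|+\sum_vf(v)\le\ell$. Hence
$\sum_az_a\le k/\ell+r\Lambda\ell$. For $a\in H$, the choice $T=\{a\}$ shows
that $\psi_a=0$. Summing \eqref{eq:vertex} over $H$ thus gives
$\sum_ax_a\le k/\ell+\Lambda\sum_Ff(F)|F\cap H|\le k/\ell+\Lambda\ell$.
\end{proof}

\subsection{The Solution Is Spread Out.}

Give each link $uu'$ of $G$ the length $x_u+x_{u'}$, and let $d$ be the
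resulting shortest-path distance, which may be infinite. We write
$\ball(u,\rho)$ for the set of nodes at distance at most $\rho$ from $u$.

\begin{lemma}\label{lem:spread}
If $A\subseteq H$ satisfies $d(a,b)\le1/2$ for all $a,b\in A$, then
$|A|\le k/2$.
\end{lemma}

\begin{proof}
We first bound the probability that two independent random paths touch. A
non-empty random path has more than one node. So if they touch, a node of the
first is adjacent to a node of the second. Writing $\sim$ for adjacency, the
probability is at most
\[
\sum_u\sum_{u'\sim u}f(u)f(u')
\le2\sum_uf(u)\sum_{\substack{u'\sim u\\x_{u'}\le x_u}}f(u')
\le\frac2\Lambda\sum_uf(u)\,x_u\le\frac2\Lambda .
\]
The second step uses Lemma~\ref{lem:fix} and that $\theta(x_u/x_{u'})=1$ for
$x_{u'}\le x_u$.

Suppose that $|A|>k/2$. Conditioned on all four endpoints lying in $A$, the two
paths touch with probability at most $32/\Lambda$. Any two distinct vertices of
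$A$ are joined by a path with $x(P)\le1/2$. So a random path with endpoints in
$A$ is empty only if the endpoints coincide, which has probability below $2/k$.

Choose independent uniform vertices $a_i\in A$ for $i\in\{1,\dots,t\}$ and
$a_{(i,j)}\in A$ for all ordered pairs with $i\ne j$. For each link $ij$ of
$K_t$, independently draw three random paths: from $a_i$ to $a_{(i,j)}$, from
$a_{(i,j)}$ to $a_{(j,i)}$, and from $a_{(j,i)}$ to $a_j$. Two paths are
\emph{unrelated} if their endpoints carry four different indices. Unrelated
paths are independent. Call a link \emph{good} if its three paths are non-empty
and none of them touches an unrelated path. There are fewer than $\frac32t^2$
paths, so a link fails to be good with probability at most
\[
3\left(\frac2k+\frac32t^2\cdot\frac{32}{\Lambda}\right)\le\frac12 .
\]
Fix an outcome in which at least half of the links are good. These links and
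their ends form a graph $\Gamma$ of density at least $(t-1)/4>c\ell^p$.

For a node $i$ of $\Gamma$, let $B_i$ be the union of the paths between $a_i$
and $a_{(i,j)}$ over all good links $ij$. No two of these sets touch. The
middle path of a good link $ij$ leads from $B_i$ to $B_j$. It touches no other
set $B_l$ and no other middle path. Take a minimal subpath from $B_i$ to $B_j$
and let $B_{ij}$ be its interior, which is non-empty because $B_i$ and $B_j$ do
not touch. This is a model of $\Gamma$. Each path has at most $\ell$ nodes,
since $x(P)<1$ and $x_u\ge1/\ell$. So the model has depth $\ell$, contradicting
locality.
\end{proof}

\subsection{A Random Cut.}

We partition the nodes as in~\cite{CKR}. Draw a uniform radius
$\rho_0\in[1/8,1/4]$ and a random order of $H$. Every node joins the part of
the first vertex of $H$ within distance $\rho_0$. The remaining nodes form one
more part, which is disjoint from $H$. By Lemma~\ref{lem:spread}, every part
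contains at most $k/2$ vertices of $H$. A node set is \emph{split} if it meets
more than one part. Let $\beta=16(1+\ln k)$.

\begin{lemma}\label{lem:split}
A ball of radius $\rho$ is split with probability at most $\beta\rho$.
\end{lemma}

\begin{proof}
Let $B$ be the ball, and sort $H$ as $a_1,a_2,\dots$ by distance to $B$. If $B$
is split, then the first vertex $a_i$ in the random order with
$d(a_i,B)\le\rho_0$ does not capture all of $B$. Then
$d(a_i,B)\le\rho_0<d(a_i,B)+2\rho$, and $a_i$ precedes $a_1,\dots,a_{i-1}$.
These two events are independent and have probability at most $16\rho$ and
$1/i$. Summing over $i$ proves the claim.
\end{proof}

An edge $F$ is \emph{marked} if $\ball(F,19x_F)$ is split. A vertex $v$ is
\emph{marked} if $x_v>3/\ell$ and $\ball(v,2x_v)$ is split. A marked vertex is
\emph{busy} if
\begin{equation}\label{eq:busy}
\Lambda\sum_{F\in\F(v):\ x_F\le2x_v}f(F)\ \ge\ x_v/3 .
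\end{equation}

\begin{lemma}\label{lem:marked}
Every link between different parts has a marked end. If a vertex $v$ is marked
but not busy, then the marked edges in $\F(v)$ cannot be hit by at most $r$
vertices of $H$.
\end{lemma}

\begin{proof}
Let $v\in F$, with $v$ and $F$ in different parts. If $x_v\le3x_F$, then
$d(v,F)\le4x_F$ and $F$ is marked. Otherwise, $x_v>3/\ell$ and
$d(v,F)\le2x_v$, so $v$ is marked.

Now let $v$ be marked but not busy. Then each of the first two terms in
\eqref{eq:vertex} is less than $x_v/3$, and thus $\psi_v>x_v/6$. So every set
of at most $r$ vertices of $H$ misses some edge $F\in\F(v)$ with $x_F>x_v/6$.
This edge is marked, because
\[ \ball(v,2x_v)\subseteq\ball(F,x_F+3x_v)\subseteq\ball(F,19x_F).\qedhere \]
\end{proof}

\subsection{From the Cut to a Branch.}

There may be many marked nodes. The next lemma shows that the marked edges and
the busy vertices can nevertheless be removed with a short guess.

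\begin{lemma}\label{lem:cover}
For some outcome of the partition, there are
\begin{enumerate}
\item a set $R\subseteq H$ of size $O(k^\alpha\log^4k)$ that hits all marked
edges, and
\item a set $Q\subseteq\F$ with $\sum_{F\in Q}|F\cap H|=O(k^\alpha\log^3k)$
such that every busy vertex lies in an edge of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct fractional versions of $R$ and $Q$ and then round them. A minimum
over the empty set is $\infty$.

For $a\in H$, let $m_a$ be the minimum length of a marked edge containing $a$,
and let $y_a=\min\{1,z_a/m_a\}$. By Lemma~\ref{lem:budget}, every marked edge
$F$ satisfies
\[
\sum_{a\in F\cap H}y_a\ge\min\Bigl\{1,\sum_{a\in F\cap H}z_a/x_F\Bigr\}=1 .
\]
If $y_a>\sigma>0$, then $a$ lies in a marked edge $F$ with $x_F<z_a/\sigma$. As
$d(a,F)\le x_a+x_F$, the set $\ball(a,x_a+20z_a/\sigma)$ is then split.
Lemma~\ref{lem:split} gives
\[
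\E[y_a]=\int_0^1\Pr[y_a>\sigma]\,\mathrm d\sigma
\le\frac1\ell+\int_{1/\ell}^1\beta\Bigl(x_a+\frac{20z_a}{\sigma}\Bigr)\mathrm d\sigma
\le\frac1\ell+\beta x_a+20\beta z_a\ln\ell .
\]
By Lemma~\ref{lem:budget}, we get $\E[\sum_ay_a]=O(k^\alpha\log^3k)$.

For an edge $F$, let $m_F$ be the minimum of $x_v$ over all busy $v\in F$ with
$x_F\le2x_v$, and let $y_F=3\Lambda f(F)/m_F$. By \eqref{eq:busy}, every busy
vertex $v$ satisfies $\sum_{F\in\F(v)}y_F\ge1$. If $v$ attains $m_F$, then
$\ball(F,5m_F)$ contains $\ball(v,2x_v)$ and is therefore split. As
$m_F\ge1/\ell$, we obtain
\[
\E[1/m_F]=\int_0^\ell\Pr[m_F<1/\sigma]\,\mathrm d\sigma
\le1+\int_1^\ell\frac{5\beta}{\sigma}\,\mathrm d\sigma=1+5\beta\ln\ell .
\]
By Lemma~\ref{lem:budget},
$\E[\sum_Fy_F|F\cap H|]\le3\Lambda\ell(1+5\beta\ln\ell)=O(k^\alpha\log^2k)$.

By Markov's inequality, there is an outcome in which both sums are at most
three times their expectation. Applying Lemma~\ref{lem:net} to the marked edges
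with unit costs yields $R$. Applying it to the sets $\F(v)$ of the busy
vertices with costs $|F\cap H|$ yields $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Fix the partition and the sets $R$ and $Q$ from Lemma~\ref{lem:cover}. Let $S$
be the set from Lemma~\ref{lem:closure} for $R$, together with all vertices of
$H$ that lie in an edge of $Q$. Then $R\subseteq S\subseteq H$. Every edge
intersects $H$, so $|Q|\le\sum_{F\in Q}|F\cap H|$, and the branch $(R,S,Q)$ has
size $O(k^\alpha\log^5k)$. A vertex of $H\setminus S$ lies in no edge of $Q$
and is dominated by $S$ on $R$. Thus, it is not discarded.

No marked node remains in the residual instance. Marked edges are hit by $R$.
Busy vertices are picked, or discarded by the closed edge rule. Let $v$ be any
other marked vertex. The marked edges in $\F(v)$ belong to $\F(R)$, and by
Lemma~\ref{lem:marked} they cannot be hit by at most $r$ vertices of
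$S\subseteq H$. So the undominated vertex rule discards $v$.

By Lemma~\ref{lem:marked}, no remaining link joins two parts. Hence every
component lies within one part and contains at most $k/2$ vertices of $H$.
\end{proof}

\section{Conclusion}

We solve hitting set in time $N^{O(\sqrt k\log^5k)}$ on instances whose
incidence graph excludes a fixed induced minor. For disks and for balls in
planar graphs, hiding the geometry thus costs at most a polylogarithmic factor
in the exponent, compared to~\cite{MP}. This gives a worst-case answer, for one
kind of structure, to the question from~\cite{BFSW} of whether the structure of
non-random instances can be exploited.

Our algorithm is not practical as it stands. We make no claim about the running
time of the solver from~\cite{BFSW}, or about the locality of its application
instances. Three questions remain. Can the logarithmic factors be removed? Can
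the promise be dropped, so that the algorithm either certifies optimality or
finds a model that violates locality? And can the guesses behind the
undominated vertex rule be made incrementally, as part of a practical
branch-and-bound solver?

\end{document}
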